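\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\begin{document}

\title{Tractability Regions of the Minimum Cost Homomorphism Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Let $\Gamma$ be a finite set of relations on a finite set $A$ that includes all one-element unary relations, and let $r$ be a cost function on $A$. The problem $MinHom_r(\Gamma)$ asks for an assignment $f$ that satisfies given constraints from $\Gamma$ and minimizes a weighted sum $\sum_X w_X r(f(X))$. We fix $\Gamma$ and ask what the set of all tractable $r$ can look like, assuming $P\ne NP$. If $\Gamma$ is conservative and $r$ is injective, then by a theorem of Takhanov only the order of the values of $r$ matters.

We answer the question in general. Modulo constant functions and up to a rational linear isomorphism, the nonempty tractability regions are exactly the closed cones that are semialgebraic over $\Q$. Unary and binary relations suffice to realize all of them. The boundary between P and NP-hardness can be curved already on four elements, and no smaller domain allows this. As a consequence, deciding whether the domain of $\Gamma$ can be labelled by distinct natural numbers so that the maximum solution problem becomes tractable is equivalent to Hilbert's tenth problem over $\Q$, which was recently shown to be undecidable. For conservative languages the same question is NP-complete.
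\end{abstract}

\section{Introduction}
In a constraint satisfaction problem ($CSP$) one looks for values of variables that satisfy a list of constraints, each taken from a fixed set of relations called the constraint language. In a valued constraint satisfaction problem ($VCSP$) the relations are replaced by cost functions, whose sum is to be minimized. The complexity of a $VCSP$ thus depends on combinatorial data, namely which tuples are allowed, and on numerical data, namely what they cost. The following problem, introduced by Takhanov \cite{ext}, makes these two kinds of data separate parameters.

\begin{definition}
Let $A$ be a finite set, $\Gamma$ a finite set of relations on $A$, and $R$ a finite set of functions $A\to\N$. The problem $MinHom_R(\Gamma)$ is defined as follows.

\noindent{\bf Instance:} A set $V$ of variables, a set of constraints $(s,\rho)$ where $\rho\in\Gamma$ and $s$ is a tuple of variables, and weights $w_{Xr}\in\N$ for $X\in V$, $r\in R$.

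\noindent{\bf Solution:} A map $f:V\to A$ with $f(s)\in\rho$ for each constraint $(s,\rho)$.

\noindent{\bf Measure:} $\sum_{X\in V}\sum_{r\in R}w_{Xr}\,r(f(X))$, to be minimized.
\end{definition}

We write $MinHom_r$ when $R=\{r\}$. Throughout the paper we assume that $P\neq NP$ and that {\em every language is finite and contains all relations $\{a\}$, $a\in A$}. A language is {\em conservative} if it contains all unary relations.

\begin{definition}
A {\em numbering} is an injective function $r:A\to\N$. It is {\em tractable} for $\Gamma$ if $MinHom_r(\Gamma)$ is solvable in polynomial time.
\end{definition}

For a numbering $r$, the problem $MinHom_r(\Gamma)$ is the maximum solution problem ($MaxSol$) in which the element $a$ stands for the number $\max r-r(a)$.

Extending his dichotomy for unrestricted costs \cite{takh}, Takhanov \cite{ext} classified $MinHom_R(\Gamma)$ for conservative $\Gamma$ when $R$ separates the elements of $A$. His criterion uses $R$ only through its preference graph, which records the pairs $(a,b)$ with $r(a)>r(b)$ for some $r\in R$. Uppman \cite{upp} completed the conservative case and classified $MaxSol$ on three elements. Without conservativity the order of the costs is not enough. Jonsson, Nordh and Thapper \cite{jnt} found a graph on three vertices that, for $r(a)<r(b)<r(c)$, is tractable exactly when $2r(b)\le r(a)+r(c)$. Huber, Krokhin and Powell \cite{hkp} showed that the tractable finite-valued languages on three elements involve a numerical parameter. Later, $MaxSol$ \cite{tz17} and all $VCSP$s \cite{ko,kkr,bul,zhuk} were classified on every finite domain.

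These general theorems decide the complexity of any one given pair $(\Gamma,r)$. They do not say which sets of cost functions can be the set of all tractable ones for a language, or how to find a non-constant member of such a set. We have not found either question in the literature. The nearest relative of the second is the problem of reordering domains so that constraints become max-closed, which Green and Cohen \cite{gc} proved NP-hard.

We answer both questions. The known criterion easily implies that the tractability region of $\Gamma$, if nonempty, is a closed semialgebraic cone. Our main theorem says that there is no other restriction. For every closed cone $K\subseteq\R^n$ that is semialgebraic over $\Q$, we construct a language on a finite set $A\subseteq\Z^n$ whose tractable cost functions are precisely the affine functions with gradient in $K$. This is a universality theorem in the spirit of Mn\"ev's \cite{mnev}, and it holds up to linear isomorphism. It follows that the existence of a tractable numbering is equivalent to Hilbert's tenth problem over $\Q$. By the recent preprints \cite{oai,bb} it is therefore undecidable, although each single numbering can be tested.

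Section 2 recalls the algebraic criterion for tractability. Section 3 treats an example on four elements and states the main results. The construction is developed in Sections 4 and 5 and completed in Section 6. Section 7 deals with numberings, and Section 8 lists open questions.

\section{Algebraic structure of tractable cost functions}
An operation $h:A^k\to A$ is a {\em polymorphism} of $\Gamma$ if every relation of $\Gamma$ is closed under coordinatewise application of $h$. Since $\Gamma$ contains all singletons, its polymorphisms are idempotent: $h(a,\dots,a)=a$. The operation $h$ is {\em cyclic} if $k\ge2$ and $h(a_1,\dots,a_k)=h(a_2,\dots,a_k,a_1)$ for all arguments. For $k=2$ this is commutativity.

\begin{definition}
Let $r:A\to\R$. A {\em cyclic fractional polymorphism} of $(\Gamma,r)$ of arity $k$ is a probability distribution $\omega$ on the $k$-ary cyclic polymorphisms of $\Gamma$ such that, for all $a_1,\dots,a_k\in A$,
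\begin{equation}\label{frac}
\sum_h\omega(h)\,r(h(a_1,\dots,a_k))\le\frac1k\sum_{i=1}^k r(a_i).
\end{equation}
\end{definition}

The next theorem is due to Kozik and Ochremiak \cite{ko} and to Kolmogorov, Krokhin and Rol\'inek; see Lemma 13 and Theorems 14, 21 and 22 of \cite{kkr}. The tractability of the feasibility problem, which is a hypothesis there, follows from the theorem of Bulatov \cite{bul} and Zhuk \cite{zhuk}.

\begin{theorem}\label{known}
Let $r:A\to\N$. If $(\Gamma,r)$ has a cyclic fractional polymorphism, then it has one of every prime arity greater than $|A|$, and $MinHom_r(\Gamma)$ is solvable in polynomial time. Otherwise $MinHom_r(\Gamma)$ is NP-hard.
\end{theorem}

\begin{definition}
The {\em tractability region} $T(\Gamma)$ is the set of all $r\in\R^A$ such that $(\Gamma,r)$ has a cyclic fractional polymorphism of arity at most $2|A|$.
\end{definition}

By Bertrand's postulate, a function $r:A\to\N$ lies in $T(\Gamma)$ if and only if $MinHom_r(\Gamma)$ is solvable in polynomial time. The bound on the arity will not matter in our constructions: we always either exhibit a binary cyclic fractional polymorphism or exclude all arities at once. For the latter we use the following standard argument, in which instances may have nonnegative real weights.

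\begin{lemma}\label{oit}
Let $r:A\to\R$, and let $u_t\ne v_t$ be elements of $A$ for $t=1,2,3$. Suppose that the optimal solutions of some instance, restricted to three of its variables, are exactly
\[
(v_1,u_2,u_3),\quad(u_1,v_2,u_3),\quad(u_1,u_2,v_3).
\]
Then $(\Gamma,r)$ has no cyclic fractional polymorphism.
\end{lemma}

\begin{proof}
Let $h$ be in the support of one, of arity $k$. By (\ref{frac}), $h$ maps any $k$ optimal solutions to an optimal solution. For $S\subseteq[k]=\{1,\dots,k\}$, apply $h$ to the tuple that has $v_t$ in the positions of $S$ and $u_t$ elsewhere. Put $h_t(S)=1$ if the result is $v_t$, and $h_t(S)=0$ otherwise. Then $h_t(\emptyset)=0$, and
\[
h_1(S_1)+h_2(S_2)+h_3(S_3)=1
\]
whenever $[k]$ is the disjoint union of $S_1,S_2,S_3$. Taking one part empty gives $h_s(S)=1-h_t([k]\setminus S)$ for all $s\neq t$, so $h_1=h_2=h_3$. The displayed identity now shows that $h_1$ is additive on disjoint sets. Since $h$ is cyclic, $1=h_1([k])=k\,h_1(\{1\})$, which is impossible for $k\ge 2$.
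\qed
\end{proof}

A subset of $\R^n$ is {\em $\Q$-semialgebraic} if it is a Boolean combination of sets $\{x\mid P(x)\ge0\}$, where the $P$ are polynomials with integer coefficients. By the Tarski--Seidenberg theorem, projections of such sets are again of this kind. A {\em cone} is a nonempty set closed under multiplication by nonnegative reals; it need not be convex. We will use the finiteness theorem in the form that preserves the field of coefficients (\cite{del}, see also \cite[Section 2.4]{pd}).

\begin{theorem}\label{finite}
Every closed $\Q$-semialgebraic subset of $\R^n$ is a finite union of sets $\{x\mid P_1(x)\ge0,\dots,P_s(x)\ge0\}$ with $P_1,\dots,P_s\in\Z[x_1,\dots,x_n]$.
\end{theorem}

\section{Four-element case and the necessary conditions}
We begin with a small example that shows where nonlinear conditions come from. Let $\Gamma_4$ be the language on $\{0,1,2,3\}$ that consists of the singletons and
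\[
\theta=\{(0,0),(1,2),(2,3)\},\qquad \rho=\{0,1\}^2\cup\{(1,2),(2,1)\}.
\]

\begin{theorem}\label{four}
Let $(r(0),r(1),r(2),r(3))=(0,x,-y,z)$, where $0<y\le x$ and $z>0$. Then $r\in T(\Gamma_4)$ if and only if $y^2\le xz$.
\end{theorem}

\begin{proof}
We glue together two copies of the skew bisubmodular operations of \cite{hkp}. Define commutative idempotent operations $\sqcap,\sqcup_0,\sqcup_1$ as follows. For $u\neq v$ let $u\sqcap v=0$. Let $0\sqcup_0u=u$, and let $u\sqcup_0v=0$ for distinct nonzero $u,v$. Let $\sqcup_1$ agree with $\sqcup_0$, except that $1\sqcup_12=1$ and $2\sqcup_13=2$.

These operations preserve $\theta$, which is the graph of an isomorphism from $\{0,1,2\}$ to $\{0,2,3\}$. They also preserve $\rho$. Indeed, $\{0,1\}^2$ is closed, and $(1,2)$ combined with $(2,1)$ gives $(0,0)$ or $(1,1)$. Combining $(1,2)$ with a member of $\{0,1\}^2$ gives a member of $\{0,1\}^2$ under $\sqcap$, and gives $(1,0)$, $(1,1)$ or $(1,2)$ under $\sqcup_0$ and $\sqcup_1$. The case of $(2,1)$ is symmetric.

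Put $\alpha=y/x$, and give $\sqcap,\sqcup_0,\sqcup_1$ the probabilities $1/2$, $\alpha/2$, $(1-\alpha)/2$. Then (\ref{frac}) is an equality on the pairs $\{0,u\}$ and $\{1,2\}$. On $\{1,3\}$ it says that $0\le x+z$. On $\{2,3\}$ it says that $-(1-\alpha)y\le z-y$, that is, $y^2\le xz$. This proves sufficiency.

Now let $D=y^2-xz>0$ and $0<\varepsilon<D/x$. Take variables $X,X'$ with weights $y+z+\varepsilon$ and $x+y$ and the constraint $(X,X')\in\theta$. The values $0,1,2$ of $X$ then cost $0>-D+\varepsilon x>-D-\varepsilon y$. Take three copies of this instance and join the copies of $X$ pairwise by $\rho$. The feasible triples are the members of $\{0,1\}^3$ and the permutations of $(2,1,1)$. Exactly the latter are optimal, so Lemma \ref{oit} applies.
\qed
\end{proof}

After adding a constant, we see for instance that the numbering $(2,6,0,3)$ is tractable and that $(2,5,0,3)$ is NP-hard. The following conditions hold for every language.

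\begin{theorem}\label{nec}
The region $T(\Gamma)$ is either empty or a closed $\Q$-semialgebraic cone that is invariant under adding constant functions.
\end{theorem}

\begin{proof}
For each arity, the pairs $(r,\omega)$ that satisfy (\ref{frac}) form a closed $\Q$-semialgebraic set. Since $\omega$ ranges over a compact simplex, the projection to $r$ is closed and $\Q$-semialgebraic. There are finitely many arities. Finally, (\ref{frac}) is preserved when $r$ is replaced by $\lambda r+\gamma$ with $\lambda\ge0$.
\qed
\end{proof}

If $|A|\le3$, then a nonempty region, taken modulo constants, is a closed semialgebraic cone in a space of dimension at most two. It is therefore a finite union of polyhedral cones. By Theorem \ref{four} this fails for $\Gamma_4$, so four is the least size of a domain with a curved boundary.

Our main result is a converse of Theorem \ref{nec}. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$.

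\begin{theorem}\label{main}
For every closed $\Q$-semialgebraic cone $K\subseteq\R^n$ there are a finite set $A\subseteq\Z^n$ containing $0,e_1,\dots,e_n$ and a language $\Gamma$ on $A$, consisting of the singletons and of binary relations, such that
\[
T(\Gamma)=\{\,v\mapsto\langle x,v\rangle+\gamma\ \mid\ x\in K,\ \gamma\in\R\,\}.
\]
\end{theorem}

Thus $r\mapsto(r(e_1)-r(0),\dots,r(e_n)-r(0))$ identifies the region, modulo constants, with $K$. For example, the non-constant members of a region, taken up to shifts and positive scaling, can form a space homeomorphic to any finite simplicial complex. They can also be the positive multiples and shifts of a single function, none of which is rational.

\begin{theorem}\label{meta}
Consider the following problems, whose input is a language $\Gamma$ with its relations given as lists of tuples.
\begin{itemize}
\item[(1)] Deciding whether $\Gamma$ has a tractable numbering is many-one equivalent to deciding whether an integer polynomial has a rational zero. The same holds for deciding whether $T(\Gamma)$ contains a non-constant function $A\to\N$.
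\item[(2)] Deciding whether $T(\Gamma)$ contains a non-constant real function is $\exists\R$-hard under polynomial-time reductions.
\item[(3)] For conservative $\Gamma$, with the unary relations left implicit, deciding whether $\Gamma$ has a tractable numbering is NP-complete.
\end{itemize}
All lower bounds hold for languages of unary and binary relations.
\end{theorem}

The existence of rational zeros was shown to be undecidable by OpenAI \cite{oai}; another proof is given by Bhargava and Burungale \cite[Corollary 1.2]{bb}. We use these preprints only for the next statement.

\begin{corollary}
It is undecidable whether a language has a tractable numbering. There is no computable function $g$ such that every language with a tractable numbering has one with all values at most $g(|A|)$.
\end{corollary}

The second claim follows from the first, because membership of a given numbering in $T(\Gamma)$ can be tested by linear programming. For conservative languages, in contrast, the values $0,\dots,|A|-1$ always suffice by \cite{ext}.

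\section{Schemes and their tractable cost functions}
In this section we construct a class of languages whose regions can be computed exactly. They are built from two kinds of pieces. Squares impose linear inequalities on $r$, and blocks together require a certain matrix game to have a nonnegative value.

\begin{definition}
Let $(A,\to)$ be a strongly connected digraph without loops or opposite arcs, and let $m\ge1$.
\begin{itemize}
\item A {\em square} is a tuple $(c,a,b,d)$ of distinct elements with $c\to a\to d$, $c\to b\to d$ and $c\to d$. Its {\em gap} is the pair $\{a,b\}$.
\item A {\em block} is a tuple $(a,b,c_1,\dots,c_m)$ of distinct elements with $a\to c_i$ and $b\to c_i$ for all $i$, and $c_i\to c_{i'}$ for $i<i'$. Its {\em gap} is the pair $\{a,b\}$.
\end{itemize}
A {\em scheme} consists of such a digraph, a list of squares, and a nonempty list of blocks $B_j=(a_j,b_j,c_{1j},\dots,c_{mj})$, $j\in[k]$. We require that the gaps of the listed squares and blocks are pairwise different, and that they are exactly the pairs of distinct elements not joined by an arc.
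\end{definition}

From now on, squares and blocks are those listed in the scheme.

\begin{definition}
Fix an arc $p\to q$ of a scheme $S$, and put $C=\{c_{11},\dots,c_{m1}\}$. The language $\Gamma_S$ consists of the singletons and the following relations:
\begin{itemize}
\item[(R1)] for each arc $u\to v$, the relation $\{(p,u),(q,v)\}$;
\item[(R2)] for each square $(c,a,b,d)$, the relations $\{(c,p),(a,q),(b,p),(d,q)\}$ and $\{(c,p),(a,p),(b,q),(d,q)\}$;
\item[(R3)] for each $j\in[k]$, the graphs of the two bijections $B_1\to B_j$ that send $c_{i1}$ to $c_{ij}$ for all $i$;
\item[(R4)] $(\{a_1\}\cup C)^2\cup\{(a_1,b_1),(b_1,a_1)\}$;
\item[(R5)] $(B_1\times\{p,q\})\setminus\{(a_1,q)\}$.
\end{itemize}
\end{definition}

For each $i\in[m]$, define commutative idempotent operations $\phi_i,\psi_i$ on $A$ by
\[
(\phi_i(u,v),\psi_i(u,v))=
\begin{cases}
(u,v)&\text{if }u\to v,\\
(c,d)&\text{if $\{u,v\}$ is the gap of the square }(c,a,b,d),\\
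(c_{ij},c_{ij})&\text{if }\{u,v\}=\{a_j,b_j\}.
\end{cases}
\]
Away from the gaps they behave like a tournament pair \cite{ccj,ext}. On a block with $m=1$ they are the bisubmodular operations, which explain the threshold of \cite{jnt}; see \cite{upp}.

\begin{lemma}\label{pol}
All $\phi_i$ and $\psi_i$ are polymorphisms of $\Gamma_S$.
\end{lemma}

\begin{proof}
Each arc, square and block is closed under $\phi_i$ and $\psi_i$. On an arc or a square these operations are the meet and join of a lattice, and (R1), (R2) are graphs of lattice homomorphisms. The relations (R3) are graphs of isomorphisms, since $a_j$ and $b_j$ play the same role in $B_j$.

Consider (R4), and write $a=a_1$, $b=b_1$, $U=\{a\}\cup C$. The set $U^2$ is closed, and $(a,b)$ combined with $(b,a)$ gives $(c_{i1},c_{i1})$. Now combine $(a,b)$ with $(u,v)\in U^2$. If $v=a$, then both operations give a pair in $U\times\{c_{i1}\}$. If $v\in C$, then $\phi_i$ gives $(a,b)$ and $\psi_i$ gives $(u,v)$. The case of $(b,a)$ is symmetric.

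Finally, let $(u,v)$ and $(u',v')$ belong to (R5). If $\phi_i(u,u')=a$, then one of $u,u'$ is $a$. So one of $v,v'$ is $p$, and $\phi_i(v,v')=p$. If $\psi_i(u,u')=a$, then $u=u'=a$, so $v=v'=p$.
\qed
\end{proof}

\begin{theorem}\label{scheme}
Let $S$ be a scheme and $r:A\to\R$. Then $r\in T(\Gamma_S)$ if and only if both of the following hold:
\begin{itemize}
\item[(a)] $r(c)+r(d)\le r(a)+r(b)$ for every square $(c,a,b,d)$;
\item[(b)] there is a probability vector $(\omega_1,\dots,\omega_m)$ such that, for all $j\in[k]$,
\[
\sum_{i=1}^m\omega_i\bigl(r(a_j)+r(b_j)-2r(c_{ij})\bigr)\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a) and (b), and give each of $\phi_i,\psi_i$ the probability $\omega_i/2$. Then (\ref{frac}) is an equality on arcs. On the gaps of squares it is (a), and on the gaps of blocks it is (b). By Lemma \ref{pol}, $r\in T(\Gamma_S)$.

Conversely, suppose that (a) or (b) fails. Then $r$ is not constant. By strong connectivity, $r$ strictly increases along some arc and strictly decreases along another. Let $Y$ be a variable with values in $\{p,q\}$, and identify $p$ with $0$ and $q$ with $1$. Attach to $Y$ a new variable of weight $\lambda\geq0$ by the relation (R1) of an arc $u\to v$. This adds $\lambda(r(v)-r(u))Y$ and a constant to the measure. Hence, up to a constant,
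\begin{equation}\label{sign}
\text{we can add $\alpha Y$ to the measure, for any real $\alpha$.}
\end{equation}

Suppose that (a) fails, so that $\Delta=r(c)+r(d)-r(a)-r(b)>0$ for some square. Take variables $Y_1,Y_2,Y_3$. For each $s<t$ add a variable of weight $1$, tied to $Y_s$ by the first relation (R2) of this square and to $Y_t$ by the second. Its value is determined by $Y_s$ and $Y_t$, and its cost is
\[
r(c)+(r(a)-r(c))Y_s+(r(b)-r(c))Y_t+\Delta Y_sY_t .
\]
By (\ref{sign}) we can make the total measure equal, up to a constant, to
\[
\Delta(Y_1Y_2+Y_1Y_3+Y_2Y_3)-\tfrac{\Delta}{2}(Y_1+Y_2+Y_3).
\]
When $0,1,2,3$ of the $Y_t$ are equal to $1$, this is $0$, $-\Delta/2$, $0$, $3\Delta/2$ respectively. So Lemma \ref{oit} applies.

Suppose that (b) fails. As in \cite{tz16,upp}, we use linear programming duality to produce a unary cost. By the minimax theorem there are $\lambda_1,\dots,\lambda_k\ge0$ such that
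\[
\sum_j\lambda_j\bigl(r(a_j)+r(b_j)\bigr)<2\sum_j\lambda_jr(c_{ij})\qquad\text{for all }i\in[m].
\]
Take a variable $X$. For each $j$, attach to it two new variables of weight $\lambda_j$, one by each of the relations (R3) for $B_j$. Then $X$ ranges over $B_1$. The values $a_1$ and $b_1$ both cost the left-hand side above, and $c_{i1}$ costs the right-hand side. After subtracting a constant, $a_1$ and $b_1$ cost $0$ and every element of $C$ costs more than $2\varepsilon$, for some $\varepsilon>0$.

Next attach to $X$ a variable $Y$ by (R5), and use (\ref{sign}) to give it the cost $\varepsilon(1-Y)$. With $Y$ chosen optimally, this raises the cost of $a_1$ to $\varepsilon$ and changes no other cost. Take three copies of this instance and join the copies of $X$ pairwise by (R4). A triple that contains an element of $C$ costs more than $2\varepsilon$. The other feasible triples are $(a_1,a_1,a_1)$, of cost $3\varepsilon$, and the permutations of $(b_1,a_1,a_1)$, of cost $2\varepsilon$. Again Lemma \ref{oit} applies.
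\qed
\end{proof}

\section{Structure of closed semialgebraic cones}
We now show that conditions of the form (b) can describe any closed $\Q$-semialgebraic cone.

\begin{definition}
Let $M=(M_{ij})$ be an $m\times k$ matrix whose entries are vectors in $\Z^n$. We denote by $K(M)$ the set of all $x\in\R^n$ for which there is a probability vector $\omega$ with
\[
\sum_{i=1}^m\omega_i\langle x,M_{ij}\rangle\ge0\qquad\text{for all }j\in[k].
\]
The matrix is {\em axial} if each entry is an integer multiple of one of $e_1,\dots,e_n$.
\end{definition}

\begin{definition}
A {\em basic cone} is a set $\{x\in\R^n\mid x\ge0,\ P_1(x)\ge0,\dots,P_s(x)\ge0\}$, where the $P_t$ are homogeneous integer polynomials of a common degree $d\ge1$.
\end{definition}

Different positive degrees can always be made equal by multiplying by powers of $x_1+\dots+x_n$. The next proof uses the usual linearization of polynomials by a vector of monomials.

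\begin{lemma}\label{basic}
From a description of a basic cone $B$ one can compute an axial matrix $M$ with $K(M)=B$. For $d=2$ this takes polynomial time. The nonzero coordinates of the entries of $M$ are $\pm1$ or coefficients of the $P_t$.
\end{lemma}

\begin{proof}
Index the rows by the exponent vectors $\alpha\in\N^n$ with $|\alpha|=d$, and write $P_t=\sum_\alpha P_{t\alpha}x^\alpha$. The columns express the following conditions, where an equation counts as two inequalities:
\begin{align}
x_l\textstyle\sum_\alpha\omega_\alpha&\ge0&&(l\in[n]),\label{c1}\\
x_l\,\omega_{\beta+e_{l'}}-x_{l'}\,\omega_{\beta+e_l}&=0&&(l\ne l',\ \beta\in\N^n,\ |\beta|=d-1),\label{c2}\\
x_l\textstyle\sum_\alpha P_{t\alpha}\,\omega_\alpha&\ge0&&(l\in[n],\ t\in[s]).\label{c3}
\end{align}
The resulting matrix is axial, and $0$ lies in both $B$ and $K(M)$. Let $x\neq0$. If $x\in B$, then the probability vector proportional to $(x^\alpha)_\alpha$ satisfies (\ref{c1})--(\ref{c3}).

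Conversely, suppose that a probability vector $\omega$ satisfies them. By (\ref{c1}) we have $x\ge0$. Choose $l$ with $x_l>0$, and put $\kappa=\omega_{de_l}/x_l^d$. Induction on $d-\alpha_l$, using (\ref{c2}), gives $\omega_\alpha=\kappa x^\alpha$ for all $\alpha$. Since $\omega\ne0$, we have $\kappa>0$. Now (\ref{c3}) gives $P_t(x)\ge0$ for all $t$.
\qed
\end{proof}

\begin{theorem}\label{cones}
Every closed $\Q$-semialgebraic cone $K\subseteq\R^n$ equals $K(M)$ for some axial matrix $M$.
\end{theorem}

\begin{proof}
The class of sets $K(M)$ with $M$ axial is closed under changing the signs of coordinates. It is also closed under finite unions. Indeed, let $M$ be block diagonal, with blocks $M'$ and $M''$ and zero entries elsewhere. A probability vector that works for $M'$ or $M''$ extends by zeros to one that works for $M$. A probability vector that works for $M$ has positive mass on one of the two blocks, and its normalized restriction works for that block. Hence $K(M)=K(M')\cup K(M'')$.

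It therefore suffices to show that $K\cap\{x\ge0\}$ is a finite union of basic cones. Write $K$ as in Theorem \ref{finite}, and let $d\ge1$ bound the degrees of the polynomials that occur. Put $\sigma=x_1+\dots+x_n$, and replace each polynomial $P(x)$ by the form $\sigma^dP(x/\sigma)$. A nonzero $x\ge0$ lies in $K$ if and only if $x/\sigma$ does. So the resulting basic cones have union $K\cap\{x\ge0\}$.
\qed
\end{proof}

\section{Proof of Theorem \ref{main}}
By Theorem \ref{cones}, $K=K(M^0)$ for an axial matrix $M^0$. We will construct a scheme on a subset of $\Z^n$ in which condition (a) says that $r$ is affine, and condition (b) says that its gradient lies in $K$.

The elements of a block must be distinct, so we first separate the entries in each column. Let $h$ be the largest absolute value of a coordinate of an entry of $M^0$. Define a matrix $M$ with rows $(i,\sigma)$ and columns $(j,\tau)$, where $i,j\geq1$ index the rows and columns of $M^0$ and $\sigma,\tau\in\{1,-1\}$, by
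\[
M_{(i,\sigma),(j,\tau)}=M^0_{ij}+\sigma\tau(2h+2)\,i\,e_1 .
\]

\begin{lemma}\label{separate}
We have $K(M)=K$. In each column of $M$, the first coordinates of the entries are pairwise different and have absolute value at least $2$. Each entry has at most one nonzero coordinate besides the first.
\end{lemma}

\begin{proof}
If a probability vector works for $M^0$, split the mass of row $i$ equally between $(i,1)$ and $(i,-1)$; the added terms cancel. If a probability vector works for $M$, add the inequalities of the columns $(j,1)$ and $(j,-1)$ and merge the rows $(i,\pm1)$; the added terms cancel again. Within a column, the first coordinates lie within distance $h$ of pairwise different nonzero multiples of $2h+2$. The last claim holds because $M^0$ is axial.
\qed
\end{proof}

Renumber the rows and columns of $M$ by $[m]$ and $[k]$. Let $H$ be the largest absolute value of a coordinate of an entry of $M$. Let $L$ be the least integer that is not divisible by $3$ and is at least $5(2H+1)(k+1)$, and put $N=2L$. The domain is
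\[
A=\{v\in\Z^n\cap[-L,L]^n\mid v\text{ has at most two nonzero coordinates}\}.
\]

A {\em line} is a sequence $v_i=u+(i-L)w$, $0\le i\le N$, of one of two types:
\begin{itemize}
\item $w=e_l$, and $u\in A$ has $u_l=0$ and at most one nonzero coordinate;
\item $w=e_l+e_{l'}$ with $l<l'$, and $u=0$.
\end{itemize}
All lines are contained in $A$. Different lines lie on different straight lines of $\R^n$, so they share at most one point.

For each line and each $i\in\{0,\dots,N-1\}$, put $i'=(i+3)\bmod N$. Introduce the square
\[
(c,a,b,d)=(v_i,\ v_{i+1},\ v_{i'},\ v_{i'+1})
\]
together with its five arcs. For each $j\in[k]$, put $z_j=(2H+1)\,j\,e_1$. Introduce the block
\[
a_j=5(z_j-e_1),\qquad b_j=5(z_j+e_1),\qquad c_{ij}=5(z_j-M_{ij})\quad(i\in[m])
\]
together with its arcs. Finally, give an arbitrary direction to every pair that is neither a gap nor already joined by an arc.

\begin{lemma}\label{isscheme}
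These data form a scheme $S$.
\end{lemma}

\begin{proof}
We check that no pair receives two conflicting prescriptions. Consider the squares of one line, and measure distances by differences of indices. The squares with $i\le N-4$ have forward arcs of lengths $1,3,4$ and a gap of length $2$. The other three squares have forward arcs of length $1$, backward arcs of lengths $N-4$ and $N-3$, and a gap of length $N-2$. Since $N\ge10$, these seven lengths are different. Different values of $i$ give different gaps. So there is no conflict within a line. Different lines have no pair in common.

By Lemma \ref{separate}, the elements of a block are distinct and have at most two nonzero coordinates. Different blocks are disjoint, since their first coordinates lie in disjoint intervals. All coordinates of elements of blocks are multiples of $5$ and have absolute value at most $L-3$. So these elements belong to $A$, and if two of them lie on a common line, then their distance on it is between $5$ and $N-6$. No square prescribes anything for such a pair.

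Each line contains the path $v_0\to v_1\to\dots\to v_N$ and the arcs $v_N\to v_3$ and $v_{N-3}\to v_0$, so it is strongly connected. Every point of $A$ lies on a line that meets a coordinate axis, and the axes are lines through $0$. Hence the whole digraph is strongly connected.
\qed
\end{proof}

\begin{lemma}\label{affine}
A function $r:A\to\R$ satisfies condition (a) for $S$ if and only if $r(v)=\langle x,v\rangle+\gamma$ for some $x\in\R^n$ and $\gamma\in\R$.
\end{lemma}

\begin{proof}
On a line, put $\delta_i=r(v_{i+1})-r(v_i)$. The $i$-th square requires $\delta_{i'}\le\delta_i$. Since $3$ does not divide $N$, the permutation $i\mapsto i'$ is a single cycle. So these inequalities hold if and only if all $\delta_i$ are equal. Thus (a) says that $r$ is affine on every line, and this is true of every affine function.

Conversely, let $r$ be affine on every line. Put $\gamma=r(0)$ and $x_l=r(e_l)-\gamma$. Then $r(v)=\langle x,v\rangle+\gamma$ on the axes. For $l<l'$, the lines of the first type show that $r(se_l+te_{l'})$ is affine in $s$ and in $t$ separately. It therefore equals $\gamma+x_ls+x_{l'}t+\kappa st$ for some $\kappa$. The line of the second type, on which $s=t$, gives $\kappa=0$.
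\qed
\end{proof}

For $r(v)=\langle x,v\rangle+\gamma$ we have
\[
r(a_j)+r(b_j)-2r(c_{ij})=10\,\langle x,M_{ij}\rangle .
\]
So condition (b) says that $x\in K(M)=K$. By Theorem \ref{scheme} and Lemmas \ref{isscheme} and \ref{affine}, the language $\Gamma_S$ has the required region. This proves Theorem \ref{main}.

Note that $|A|\le n^2(2L+1)^2$. Hence $\Gamma_S$ can be computed from $M^0$ in time polynomial in $n$, $h$ and the dimensions of $M^0$.

\section{Proof of Theorem \ref{meta}}
{\bf Part (1).} By Theorem \ref{nec}, it makes no difference whether we look for natural or rational values of $r$. For rational $r$, the conditions (\ref{frac}) are linear in $\omega$ with rational coefficients, so $\omega$ may also be taken rational. Both problems thus ask for a rational solution of a computable finite Boolean combination of polynomial inequalities in $r$ and $\omega$. Such a combination can be turned into one polynomial equation over $\Q$ in the standard way: write $a\ge0$ using four squares, $a\ne0$ as $ab=1$, conjunctions as sums of squares, and disjunctions as products.

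For the opposite reduction, let $P(z_1,\dots,z_s)$ be an integer polynomial of degree at most $d$, where $d\ge1$. After replacing each unknown by a difference of two, we may assume that if $P$ has a rational zero, then it has one with positive coordinates. Let $K$ be the basic cone of all nonnegative vectors $\xi=(w,u_1,u_2,x_1,\dots,x_s,y_1,\dots,y_s)$ such that
\[
u_1^2=2u_2^2+w^2,\qquad x_i,y_i\le u_1\ \ (i\in[s]),\qquad
w^{2d}P\Bigl(\frac{x_1y_1}{w^2},\dots,\frac{x_sy_s}{w^2}\Bigr)=0 .
\]
The last expression is read as a form of degree $2d$. (That rational solvability reduces to the homogeneous case is a result of R.~M.~Robinson; see \cite[Section II.7]{smo}.) By Lemma \ref{basic} and Section 6, we can compute a language $\Gamma$ for $K$ as in Theorem \ref{main}.

Suppose that $T(\Gamma)$ contains a non-constant function $A\to\N$. Its gradient is a nonzero rational point $\xi$ of $K$. If $w=0$, then $u_1=u_2=0$ because $\sqrt2$ is irrational, and then $\xi=0$. So $w\ne0$, and $P$ has a rational zero.

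Conversely, let $z$ be a rational zero of $P$ with positive coordinates. Let $G$ be the finite set of nonzero differences of elements of $A$. We look for a rational $\xi\in K$ with $\langle\xi,g\rangle\ne0$ for all $g\in G$. Put $w=1$ and $x_i=z_i/y_i$. The functions $1$, $y_i$, $z_i/y_i$ ($i\in[s]$) are linearly independent rational functions of $y$. So we can choose positive rationals $y_1,\dots,y_s$ such that $\langle\xi,g\rangle\ne0$ for all $g\in G$ whose $u_1$- and $u_2$-coordinates both vanish.

Now let $(u_1,u_2)$ tend to infinity through the positive integer solutions of Pell's equation $u_1^2=2u_2^2+1$. Eventually $\xi\in K$. For integers $(\alpha,\beta)\neq(0,0)$ we have
\[
|\alpha u_1+\beta u_2|=u_2\,|\alpha\sqrt2+\beta+o(1)|\to\infty ,
\]
so eventually $\langle\xi,g\rangle\ne0$ for the remaining $g\in G$ as well. Then $v\mapsto\langle\xi,v\rangle$ is an injective rational member of $T(\Gamma)$. Scaling and shifting it gives a tractable numbering. Since a numbering of $A$ is non-constant, this one reduction works for both problems.

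\medskip
\noindent{\bf Part (2).} It is $\exists\R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[1/2,2]^s$ \cite{aam}. Homogenize the equations with a new unknown $w$, and add the inequalities $w\le2x_i$ and $x_i\le2w$. This gives a basic cone with $d=2$ and bounded coefficients. It contains a nonzero point if and only if the system is solvable. Lemma \ref{basic} and Section 6 produce the corresponding language in polynomial time.

\medskip
\noindent{\bf Part (3).} For conservative $\Gamma$, Sections 3, 5 and 6 of \cite{ext} show that a numbering $r$ is tractable if and only if $\Gamma$ has binary polymorphisms $\phi,\psi$ and a ternary polymorphism $\mu$ such that one of the following holds on each two-element set:
\begin{itemize}
\item $\phi$ and $\psi$ are commutative, and at least one of them returns the cheaper element;
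\item $\phi$ and $\psi$ are the first and second projections, and $\mu(u,u,v)=\mu(v,u,u)=\mu(v,u,v)=v$.
\end{itemize}
The order induced by $r$ and the tables of $\phi,\psi,\mu$ form a certificate that can be checked in polynomial time. So the problem is in NP.

For hardness, take a formula with clauses $1,\dots,s$ of three literals each. Let $A=\{0,\dots,s\}\times\Z_3$, where $(t,i)$ with $t\ge1$ stands for the $i$-th literal of clause $t$. Define a graph on $A$ by joining contradictory literals of different clauses, and joining each $(0,i)$ to all literals. For $v=(t,i)$ put $v^+=(t,i+1)$. Let $\Gamma$ consist of all unary relations and, for each edge $uv$, the relation
\[
\rho_{uv}=\{(u,v),\ (u^+,v),\ (u,v^+)\}.
\]
Given a numbering $r$, call $v$ {\em active} if $r(v^+)<r(v)$. Each triple $\{t\}\times\Z_3$ contains an active element.

Suppose that the formula is unsatisfiable. Then for every numbering there are two contradictory active literals in different clauses. Together with an active $(0,i)$ they form a triangle. Take one variable for each vertex $v$ of this triangle, with weight $1/(r(v)-r(v^+))$, and impose the three relations $\rho_{uv}$. A solution is optimal if and only if exactly one variable takes its value $v^+$. By Lemma \ref{oit}, no numbering is tractable.

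Suppose that the formula is satisfiable. Select $(0,0)$, and select in each clause one literal that is true under a fixed satisfying assignment. Choose $r$ with $r(v^+)<r(v^{++})<r(v)$ for each selected $v$, so that exactly the selected elements are active. Define commutative idempotent operations $\phi,\psi$ as follows. On $\{v,v^+\}$, the pair $(\phi,\psi)$ returns $(v^+,v)$ if $v=(0,0)$, returns $(v,v^+)$ for the other active $v$, and returns $(v,v)$ for inactive $v$. On all other pairs both operations return the cheaper element.

For each of the two operations, the elements $v$ such that it returns $v^+$ on $\{v,v^+\}$ form an independent set of the graph. So both operations preserve every $\rho_{uv}$, and they clearly preserve the unary relations. The uniform distribution on $\phi,\psi$ satisfies (\ref{frac}). Hence $r$ is tractable.
\qed

\section{Directions for further work}
Theorem \ref{main} concerns one cost function and lets the domain and the number of relations grow. Three related questions remain open.

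1. Which families of pairs $\{r_1,r_2\}$ can be the tractable two-element sets $R$ of a language? Such a family is closed under replacing $r_1,r_2$ by nonnegative combinations of them. We do not know whether this is the only new restriction.

2. On a fixed domain only finitely many regions occur, since a region is determined by the polymorphisms of arity at most $2|A|$. Which regions occur on four elements, and how fast can the degree of the boundary grow with $|A|$?

3. Is the existence of a tractable numbering decidable when $\Gamma$ consists of the singletons and one undirected graph?

\end{document}
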